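# The Error Floor of Nuclear Norm Inductive Matrix Completion in Low-noise Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the low-noise generalization bound of Ledent, Alves, Lei, Guermeur and Kloft (2023) can be pushed under its stated hypotheses, which do not force the ground truth to be incoherent. For orthonormal cluster side information of dimension $d$ and $N$ uniform samples, we prove three facts about rank-one matrices. (1) Arbitrarily small random noise can make the nuclear norm estimator err by at least $1$ on a fraction $\Omega(d^3/N^2)$ of the entries, for all values of the regularization parameter at once. (2) This is sharp up to logarithms, so low-noise guarantees begin at $\widetilde\Theta(d^{3/2})$ samples. (3) Without noise, $\widetilde O(d^{4/3})$ samples recover almost every entry exactly. The noiseless and low-noise thresholds are therefore polynomially far apart. At logarithmic rank, we construct nearly square matrices on which the estimator misses almost every unobserved entry, even when 99% of the entries are revealed exactly.

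## 1 Introduction

Matrix completion (MC) asks for the missing entries of a low-rank matrix $R$. In *inductive matrix completion* (IMC), we are also given features $X\in\mathbb R^{m\times a}$ and $Y\in\mathbb R^{n\times b}$. From positions $\xi_t$ observed with noise $\zeta_t$, the standard method predicts $XMY^\top$, where $M$ solves

$$\min_M\ \frac1N\sum_{t=1}^N\big([XMY^\top]_{\xi_t}-R_{\xi_t}-\zeta_t\big)^2+\lambda\|M\|_*.\tag{1}$$

Ledent et al. (2023) proposed to connect exact and approximate recovery through bounds with two terms. One is proportional to the noise level $\sigma$. The other remains as $\sigma\to0$, and we call it the *error floor*. For $a=b=d$, orthonormal features, rank $r$ and a bounded Lipschitz loss, their Theorem 2 states that

$$\text{error}\le\widetilde O\Big(\frac{\mu\sigma d^2}{\sqrt N}\Big)+\widetilde O\Big(\frac1N\Big)\qquad\text{once }N\ge\widetilde O(\mu^5r^2d).\tag{2}$$

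Here $\mu$ controls the entries of $X$, of $Y$ and of the singular vectors of the true $M$.

This hypothesis does not make $R$ incoherent: every matrix satisfies it with logarithmic $\mu$ for suitable features (Proposition B.1). A matrix with one nonzero row therefore rules out complete recovery, as well as a floor of exactly $1/N$. Such examples say little about the substance of (2), since a bounded loss forgives a few bad rows. Indeed, rank-constrained least squares has floor $\widetilde O(rd/N)$ on *every* matrix (Appendix A). One might expect the same of (1).

We show that (1) behaves quite differently. Our contributions are as follows.

1. Without noise, it recovers all but a fraction $\widetilde O(d/N+d^4/N^3)$ of the entries of any rank-one matrix (Theorem 1).
2. No such guarantee holds at logarithmic rank, where it can be no better than memorizing the sample (Theorem 2).
3. **At rank one, any positive noise level forces a worst-case floor of $\Omega(d^3/N^2)$, however $\lambda$ is chosen** (Theorem 3). This is our main result.
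4. A matching bound $\widetilde O(\sigma d^{3/2}/N+d^3/N^2)$ holds at rank one, without any assumption on coherence or magnitude (Theorem 4).

The theorems concern cluster side information, which includes ordinary MC. The lower bounds thus constrain every guarantee proved under the hypotheses of (2).

## 2 Related work

**Recovery under incoherence:** Xu, Jin and Zhou (2013) and Chen (2015) prove exact recovery for IMC, and Yan et al. (2026) obtain order-optimal sample sizes for MC. Stability under noise is proved for the nuclear norm by Candès and Plan (2010) and Chen et al. (2020), and for a nonconvex IMC algorithm by Yang and Ma (2026). All of them assume that $R$ itself is incoherent.

**Recovery without incoherence:** Kelner et al. (2023) stably complete 99% of the rows and columns of any rank-$r$ matrix from $rd^{1+o(1)}$ samples, with a purpose-built algorithm. Our lower bounds separate the nuclear norm from that algorithm by a polynomial factor.

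**Lower bounds for the nuclear norm:** Krahmer and Stöger (2021) show that *adversarial* noise can be amplified by a dimension-dependent factor. In Theorem 3 the noise is random, and the amplification is unbounded at fixed dimension. Cosse and Demanet (2021) note that the nuclear norm can miss a rank-one completion on particular patterns. The exponents $4/3$ and $3/2$ appear in Salakhutdinov and Srebro (2010) and Shamir and Shalev-Shwartz (2014), where they come from non-uniform sampling. We know of no earlier polynomially superlinear lower bound for predicting most entries of a low-rank matrix under uniform sampling.

## 3 Notation and setting

We write $\|\cdot\|$, $\|\cdot\|_{\rm Fr}$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the spectral, Frobenius, nuclear and entrywise maximum norms. Constants $c,C$ are absolute. The samples are i.i.d. with uniform positions $\xi_t$, and $\Omega$ is the set of sampled positions. Entry $(i,j)$ is sampled $h_{ij}$ times, with average noise $\bar\zeta_{ij}$ (zero off $\Omega$). We put $\|Z\|_\Omega^2=\sum_tZ_{\xi_t}^2$.

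For orthonormal $X,Y$, the hypotheses of (2) are the following.

**Assumption 1.** $R=XM_*Y^\top$ for some $M_*$, with singular value decomposition $ADB^\top$.

**Assumption 2.** Given its position, the noise is centred and $\mathbb P(|\zeta|\ge t)\le2e^{-t^2/(2\sigma^2)}$. Its law may depend on the position.

**Assumption 3.** Each of $m\|X\|_\infty^2$, $n\|Y\|_\infty^2$, $a\|A\|_\infty^2$ and $b\|B\|_\infty^2$ is at most $\mu$.

**Optimization problem:** A *cluster instance* repeats each row and column of an $a\times b$ matrix equally often, and has orthonormal features spanning the cluster indicators. By Proposition B.1, every $a\times b$ matrix gives a cluster instance satisfying Assumptions 1 and 3 with $\mu=O(\log(a+b))$. From now on $R$ denotes this $a\times b$ matrix. After rescaling $\lambda$, problem (1) becomes

$$\widehat R\in\arg\min_Z\ \frac12\sum_{t=1}^N(Z_{\xi_t}-R_{\xi_t}-\zeta_t)^2+\lambda\|Z\|_*.\tag{3}$$

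For $\lambda=0$ we mean minimizing $\|Z\|_*$ subject to $Z=R+\bar\zeta$ on $\Omega$. We measure the error by

$$\mathcal E(Z)=\frac1{ab}\sum_{i,j}\min\{1,|Z_{ij}-R_{ij}|\}.$$

Testing against noisy entries, as Ledent et al. do, changes this by $O(\sigma)$ and leaves the floor unaffected. Except in Theorem 2, we take $a=b=d$ sufficiently large and $N\le d^2$, and we write $p=N/d^2$.

## 4 Main results

### 4.1 Exact recovery of most entries

**Theorem 1.** *Let $R$ have rank one, and let $\sigma=\lambda=0$. With probability at least $1-2/d$, every solution of (3) equals $R$ outside a fraction*

$$C\Big(\frac{d\log d}N+\frac{d^4\log^2d}{N^3}\Big)$$

*of the entries.*

**Theorem 2.** *For each $K>0$ there is $C_K$ with the following property. For all $b\ge a\ge2$ and $\lambda_0\ge0$, there is $R\in\mathbb R^{a\times b}$ of rank at most $C_K\log b$ such that, given $N=\lceil Kab\rceil$ noiseless samples, with probability at least $1-1/b$, every solution of (3) with $\lambda\le\lambda_0$ satisfies*

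$$|\widehat R_{ij}-R_{ij}|\ge1\qquad\text{for all }(i,j)\notin\Omega\text{ with }j>C_Ka\log b.$$

**Remark:** For $b=\lceil a\log^2a\rceil$, this covers almost all unobserved entries. So no version of (2) has a vanishing floor from $\mathrm{poly}(\mu,r)(a+b)^{2-\gamma}$ samples onward, for any $\gamma>0$. The rows of this example have widely separated scales, and we do not bound its entries.

### 4.2 Approximate recovery under small noise

**Theorem 3.** *There are constants $c_0,c,C>0$ with the following property. Let $c_0d^{3/2}\le N\le d^2/\log^2d$ and $0<\sigma\le1$. Let the noise be uniform on $\{\pm\sigma\}$ in the first $\lceil c_0^2d^4/N^2\rceil$ columns, and zero in any others. Then there is a rank-one $R$ with $\|R\|_\infty\le Cd^{20}\sigma^{-4}$ such that, with probability at least $3/4$, for every $\lambda\ge0$ and every solution of (3),*

$$\frac1{d^2}\#\big\{(i,j):|\widehat R_{ij}-R_{ij}|\ge1\big\}\ \ge\ c\,\frac{d^3}{N^2}.$$

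**Remarks:**

1. At $N=\lceil c_0d^{3/2}\rceil$, the noise is i.i.d. on the whole matrix and a constant fraction of the entries is lost. Without noise, Theorem 1 recovers all but a fraction $\widetilde O(d^{-1/2})$ of the *same matrix*.
2. The conclusion holds for all $\lambda$ simultaneously, so cross-validation cannot help.
3. Taking $\sigma$ to be a large negative power of $d$ excludes every bound of the form $\sigma\,\mathrm{poly}(d)+\widetilde O(d/N)$, even if powers of $\log\|R\|_\infty$ are allowed.

**Theorem 4.** *Let $R$ have rank one, let Assumption 2 hold with $\sigma>0$, and take $\lambda=C_1\sigma\sqrt d\log d$ for a sufficiently large constant $C_1$. With probability at least $1-C/d$, every solution of (3) satisfies*

$$\mathcal E(\widehat R)\le C\sigma\frac{(d\log d)^{3/2}}N+C\frac{(d\log d)^3}{N^2}.$$

Throughout the range of Theorem 3, the worst-case floor at rank one is therefore $d^3/N^2$, up to a factor $\log^3d$.

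## 5 Proof strategy

### 5.1 Solving the noiseless rank-one problem

The usual dual certificate shows that $R$ is optimal, which can be false for coherent matrices. We instead compute an optimal $Z^0$ and its certificate explicitly, for every rank-one matrix and every $\Omega$ (Lemma C.1). Rows and columns split into level sets, as in balanced load allocation (Hajek 1990).

A bipartite variant of the Caro–Wei random-order argument (see Alon and Spencer 2016) bounds the squared Frobenius norm of the certificate by $\widetilde O(1/p)$. For Theorem 4 we turn this into a bound on the rank of $\widehat R$, following the sparsity argument for the Lasso (Bickel, Ritov and Tsybakov 2009). We then count sign patterns, as in Srebro, Alon and Jaakkola (2004).

### 5.2 Amplifying the noise

We give large random weights to about $1/p$ rows. An argument in the spirit of the isolation lemma (Mulmuley, Vazirani and Vazirani 1987) shows that most of these rows form separate level sets, each with about $1/p$ columns. Any other row can add a multiple of the true right factor, restricted to one such group, at almost no cost in nuclear norm.

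We make half of the nonzero coordinates of that factor tiny. A row that sees only a tiny coordinate in some group fits the noise there with a huge coefficient, which ruins its predictions on the rest of the group. About $1/p^2$ columns are affected, a fraction $d^3/N^2$.

### 5.3 Higher rank

When the rows have widely separated scales, (3) completes each row by regression on the earlier completed rows. An argument of Odlyzko (1988) shows that at logarithmic rank these predictions do not become exact.

## 6 Conclusion and future directions

Under Assumptions 1–3, low-noise guarantees for the nuclear norm cannot begin before order $d^{3/2}$ samples at rank one, or before nearly $d^2$ samples at logarithmic rank. For cluster side information we determined the rank-one floor up to logarithms. The floor at fixed ranks $r\ge2$ remains open, as does whether Theorem 2 holds with polynomially bounded entries.

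## A Classic results

**Poissonization.** If the sample size is Poisson with mean $N$, the $h_{ij}$ are independent. Conditioning on the size being exactly $N$ multiplies the probability of an event by at most $e\sqrt N$.

**Sign patterns** (Warren 1968; Pollack and Roy 1993). A family of $L$ real polynomials of degree at most two in $D$ variables has at most $(CL)^D$ sign patterns in $\{-,0,+\}^L$.

**Rademacher averages.** Let $S\in\mathbb R^{d\times d}$ have independent random signs at prescribed positions and zeros elsewhere. Suppose each row and column has at most $D\ge\log d$ such positions. Then $\mathbb E\|S\|\le C\sqrt D$ (Bandeira and van Handel 2016). By the contraction principle (Ledoux and Talagrand 1991), any $L$-Lipschitz $\psi$ satisfies

$$\mathbb E\sup_{\|W\|_*\le\rho}\sum_{i,j}S_{ij}\psi(W_{ij})\le CL\rho\sqrt D.\tag{A.1}$$

**Lemma A.1.** *With probability at least $1-C/d$, for all $r\ge1$ and all $E\in\mathbb R^{d\times d}$ of rank at most $r$,*

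$$\Big|\sum_t\zeta_tE_{\xi_t}\Big|\le w\sqrt r\,\|E\|_\Omega,\qquad w:=C\sigma\sqrt{d\log d},\tag{A.2}$$

$$\mathcal E(R+E)\le\frac{2\|E\|_\Omega}{\sqrt N}+\frac{Crd\log d}N.\tag{A.3}$$

*Proof.* The entries of $E$ are quadratic in $2rd$ variables.

For (A.2), condition on the positions and assume $\|E\|_\Omega=1$. The polynomials $E_{ij}-l/N$, for integers $|l|\le N$, have at most $d^{Crd}$ sign patterns. Choose one normalized matrix for each pattern that occurs. The subgaussian tail bound and a union bound give (A.2) for these representatives, with failure probability $d^{-rd}$. Normalized matrices with the same pattern differ by at most $1/N$ at each sampled entry. Their sums thus differ by at most $\max_t|\zeta_t|$, which is at most $C\sigma\sqrt{\log d}$ with probability $1-1/d$.

For (A.3), treat a threshold $\tau$ as one more variable. There are at most $d^{Crd}$ sets $\{(i,j):|E_{ij}|>\tau\}$. A set of density $x$ receives fewer than $Nx/2$ samples with probability at most $e^{-Nx/8}$. So, except with probability $d^{-rd}$, each of these sets has density at most twice its sample frequency plus $Crd\log d/N$. Integrate over $\tau\in[0,1]$ and apply Cauchy–Schwarz. Finally, sum the failure probabilities over $r$. ∎

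If $R$ and $Z$ have rank at most $r$, and $Z$ fits the sample at least as well as $R$, then (A.2) gives $\|Z-R\|_\Omega\le2w\sqrt{2r}$. With (A.3), this yields the floor $\widetilde O(rd/N)$ quoted in the introduction.

## B Consequences of the assumptions

**Proposition B.1.** *For every $R\in\mathbb R^{a\times b}$ and every integer $t\ge1$, there is a cluster instance with $t$ repetitions that satisfies Assumptions 1 and 3 with $\mu=2\log(5\max(a,b)^2)$. On this instance, (1) is equivalent to (3).*

*Proof.* Let $U$ contain the left singular vectors of $R$, and let $O$ be a Haar orthogonal $a\times a$ matrix. Each entry of $O$ and of $O^\top U$ is a coordinate of a uniform unit vector. It exceeds $\sqrt{\mu/a}$ in modulus with probability at most $2e^{-\mu/2}$. There are at most $2a^2$ entries, so some $O$ satisfies all the bounds. Choose $O'$ likewise for the columns.

Form $X,Y$ by repeating each row of $t^{-1/2}O$ and $t^{-1/2}O'$ exactly $t$ times. Then $XMY^\top$ is the repeated version of $Z=t^{-1}OMO'^\top$, and $\|M\|_*=t\|Z\|_*$. The left singular vectors of $M_*$ are $O^\top U$, and similarly on the right. ∎

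**Remark:** The appendix of Ledent et al. works with a joint incoherence parameter $\mu_1$ of $R$, and passes to the main text through the inequality $\mu_1\le\mu^4r$. Proposition B.1 with $R=e_1e_1^\top$ shows that this inequality fails. Our lower bounds concern the main-text hypotheses and do not apply when $\mu_1$ is small.

**Optimality conditions.** For every $\lambda\ge0$, each solution of (3) has a subgradient $\widehat{\mathcal Y}\in\partial\|\widehat R\|_*$ supported on $\Omega$ with

$$\widehat R_{ij}=R_{ij}+\bar\zeta_{ij}-\lambda\widehat{\mathcal Y}_{ij}/h_{ij}\qquad\text{on }\Omega.\tag{B.1}$$

From the singular value decomposition $\widehat R=U\Sigma V^\top$, put $P=U\Sigma^{1/2}$ and $Q=V\Sigma^{1/2}$, with rows $P_i$ and $Q_j$. Then $\widehat{\mathcal Y}Q=P$ and $\widehat{\mathcal Y}^\top P=Q$. Together with (B.1), this gives

$$\|P_i\|^2=\sum_j\widehat{\mathcal Y}_{ij}\widehat R_{ij},\qquad
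\widehat{\mathcal Y}_{ij}\widehat R_{ij}\le\min\Big\{\widehat{\mathcal Y}_{ij}(R+\bar\zeta)_{ij},\ \frac{h_{ij}(R+\bar\zeta)_{ij}^2}{4\lambda}\Big\}.\tag{B.2}$$

Bounds with $\lambda$ in the denominator are read as $+\infty$ when $\lambda=0$.

## C Main technical lemmas

Let $R=uv^\top$. Changing signs of rows and columns, we may assume $u,v\ge0$. Let $\mathcal G=\{(i,j)\in\Omega:u_iv_j>0\}$, viewed as a bipartite graph. We discard the rows and columns that miss $\mathcal G$, and set $Z^0$ and $\mathcal Y^0$ below to zero there.

**Lemma C.1.** *The problem*

$$\min\ F(\alpha,\beta)=\sum_iu_i^2e^{-\alpha_i}+\sum_jv_j^2e^{\beta_j}\quad\text{subject to}\quad\alpha_i\le\beta_j\ \text{ for }(i,j)\in\mathcal G$$

*has a unique solution, whose coordinates we call levels. There is a matrix $f\ge0$, supported on the edges with $\alpha_i=\beta_j$, with row sums $f_{i\cdot}=u_i^2e^{-\alpha_i}$ and column sums $f_{\cdot j}=v_j^2e^{\beta_j}$, such that*

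$$Z^0_{ij}=u_iv_j\min\{1,e^{\beta_j-\alpha_i}\},\qquad\mathcal Y^0_{ij}=\frac{f_{ij}}{\sqrt{f_{i\cdot}f_{\cdot j}}}$$

*have the following properties.*

*(a) $Z^0=R$ on $\Omega$, $\|\mathcal Y^0\|\le1$, and $\langle\mathcal Y^0,R\rangle=\|Z^0\|_*=F(\alpha,\beta)/2$.*

*(b) If every $s\times s$ submatrix meets $\Omega$, then $\|\mathcal Y^0\|_{\rm Fr}^2\le2s$.*

*Proof.* For $t\ge1$, let $F_t=F+t^{-1}\sum_{\mathcal G}e^{t(\alpha_i-\beta_j)}$. On the set $\{F_t\le F_1(0,0)\}$, the $\alpha_i$ are bounded below, the $\beta_j$ are bounded above, and $\alpha_i-\beta_j\le t^{-1}\log(tF_1(0,0))$ on edges. So $F_t$ has minimizers, bounded uniformly in $t$. At a minimizer, the matrix $f^t_{ij}=e^{t\alpha_i}e^{-t\beta_j}$ on $\mathcal G$ has the stated row and column sums.

Take a subsequential limit as $t\to\infty$. It is feasible, and $f$ vanishes on slack edges. These are the optimality conditions of the strictly convex constrained problem.

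(a) Feasibility gives $Z^0=R$ on $\Omega$. For all vectors $x,y$,

$$\|x\|^2+\|y\|^2-2x^\top\mathcal Y^0y=\sum_{\mathcal G}f_{ij}\Big(\frac{x_i}{\sqrt{f_{i\cdot}}}-\frac{y_j}{\sqrt{f_{\cdot j}}}\Big)^2+\sum_{i\text{ discarded}}x_i^2+\sum_{j\text{ discarded}}y_j^2.\tag{C.1}$$

Hence $\|\mathcal Y^0\|\le1$, and $\|Z^0\|_*\ge\langle\mathcal Y^0,R\rangle=\sum f_{ij}=F/2$. Conversely, $Z^0_{ij}=\langle P^0_i,Q^0_j\rangle$ in $L^2(\mathbb R)$, where

$$P_i^0(x)=u_ie^{-\alpha_i}e^{x/2}\mathbf 1_{x\le\alpha_i},\qquad Q^0_j(x)=v_je^{x/2}\mathbf 1_{x\le\beta_j}.\tag{C.2}$$

Therefore $\|Z^0\|_*\le\frac12\sum\|P^0_i\|^2+\frac12\sum\|Q^0_j\|^2=F/2$.

(b) Fix $t$. Give the rows and columns independent exponential clocks, with rates $e^{t\alpha_i}$ and $e^{-t\beta_j}$. Select an edge if each endpoint is the first neighbour of the other to ring. Edge $(i,j)$ is selected with probability $(f^t_{ij})^2/(f^t_{i\cdot}f^t_{\cdot j})$.

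The selected edges form a matching. List them as $(i_1,j_1),(i_2,j_2),\dots$ in the order of the column clocks. For $l<l'$ we have $(i_{l'},j_l)\notin\Omega$, because $j_{l'}$ is the first neighbour of $i_{l'}$. If there were $2s$ selected edges, the first $s$ columns and the next $s$ rows would form an unsampled submatrix. So the selection probabilities sum to at most $2s$. Let $t\to\infty$. ∎

From now on, $s=\lceil3p^{-1}\log d\rceil$. The hypothesis of (b) fails with probability at most $d^{2s}e^{-ps^2}\le1/d$.

Suppose now that $u$ has $k$ nonzero coordinates. A column is *private* to row $l$ if $l$ is its only neighbour in $\mathcal G$. Row $l$ is *isolated* if $|\alpha_l-\alpha_{l'}|\ge1/k$ for all $l'\ne l$.

**Lemma C.2.** *Fix $\mathcal G$ and $v$. Suppose that for each of the $k$ rows, $\sum v_j^2$ is at least $m_0>0$ over its private columns and at most $\kappa m_0$ over its neighbours. Let $u_l=Le^{\omega_l}$, with the $\omega_l$ independent and uniform on $[0,T]$. Then*

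$$m_l:=u_l^2e^{-2\alpha_l}\in[m_0,\kappa m_0],\qquad\mathbb P(l\text{ is not isolated})\le\frac{2+\kappa\log\kappa}T.$$

*Proof.* We have $m_l=e^{-\alpha_l}\sum_jf_{lj}$ and $f_{lj}\le v_j^2e^{\alpha_l}$, with equality on private columns. This proves the first claim.

Let $S$ and $G$ be the rows and columns at a common level $x$. Summing $f$ over $S\times G$ gives

$$e^{2x}=\sum_{i\in S}u_i^2\Big/\sum_{j\in G}v_j^2.\tag{C.3}$$

Vary $\omega_l$ alone. The levels are continuous in $\omega_l$, by uniqueness and compactness. By (C.3), their vector always equals one of finitely many analytic functions, one for each partition into level sets. Distinct such functions agree at only finitely many points of $[0,T]$. Away from these points we may differentiate (C.3) with the partition fixed. If $S\ni l$, the levels in $S$ have derivative $m_l/\sum_Sm_i$, and all other row levels have derivative zero.

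It follows that $\frac12\log m_l$ is nondecreasing, with derivative at least $1/(1+\kappa)$ whenever $|S|\ge2$. Its total increase is at most $\frac12\log\kappa$. So $|S|\ge2$ on a set of length at most $\kappa\log\kappa$.

Each difference $\alpha_l-\alpha_{l'}$ is also nondecreasing, with derivative $1$ when $|S|=1$. Hence the set where $|S|=1$ and $|\alpha_l-\alpha_{l'}|<1/k$ has length at most $2/k$. Sum over $l'$. ∎

## D Proofs of the rank-one results

### D.1 Proof of Theorem 1

Assume the conclusion of Lemma C.1(b). By (C.1), each connected component of the support of $f$ gives $\mathcal Y^0$ a singular value $1$. There are thus at most $2s$ components. Label each row and column by its component $c(\cdot)$, with one extra label for the discarded ones.

Every solution has $\|\widehat R\|_*=\|Z^0\|_*=\langle\mathcal Y^0,\widehat R\rangle$. So each of its singular pairs $(x,y)$ with nonzero singular value makes (C.1) vanish. Levels are constant on components, so $x\propto u$ and $y\propto v$ on each label class. Consequently $\widehat R_{ij}=\gamma_{c(i),c(j)}R_{ij}$ for some array $\gamma$.

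The set of wrong entries is determined by the labels and by which entries of $\gamma$ equal $1$. It therefore belongs to a fixed family of at most $(d+1)^{2d}2^{(2s+1)^2}$ sets, and it avoids $\Omega$. A set of density $x$ avoids $\Omega$ with probability at most $e^{-Nx}$. By a union bound, with probability $1-1/d$ all members that avoid $\Omega$ have density at most $C(d\log d+s^2)/N$. ∎

### D.2 Proof of Theorem 3

**Step 1: the matrix.** We fix a small constant $\epsilon$, then a large constant $T$, and then take $d$ large. Put

$$c_0=\sqrt\epsilon,\quad k=\Big\lceil\frac{\log(1/\epsilon)}p\Big\rceil,\quad q=\Big\lceil\frac\epsilon{p^2}\Big\rceil,\quad g=pq,\quad\eta=\frac\sigma{8d^2},\quad L=\frac{d^{20}}{\sigma^4}.$$

Then $q\le d$, $k=O(\sqrt d)$ and $g\ge\epsilon\log^2d$. Define $R=uv^\top$ as follows.

- The first $k$ rows are *heavy*, with $u_l=Le^{\omega_l}$ as in Lemma C.2. The next $\lceil\epsilon d\rceil$ are *witness* rows, with $u_i=2$. The rest are *null*, with $u_i=0$.
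- The first $q$ columns are *active*. Of these, $\lfloor q/2\rfloor$ are *loud*, with $v_j=1$, and the others are *faint*, with $v_j=\eta$. Elsewhere $v_j=0$.

We prove that the conclusion holds with probability at least $0.8-o(1)$ over $\omega$ and the sample. Some fixed $\omega$ then proves the theorem.

An active column is *covered* if a heavy row observes it. Write $R=R^H+R^c+R^u$, where the three parts are the heavy rows, the witness rows on covered columns, and the witness rows on uncovered columns. We apply Appendix C to $R^H$.

**Step 2: the sample.** By Chernoff bounds and Poissonization, the following hold with probability $1-o(1)$.

1. Each heavy row observes at most $2g$ active columns, and has at least $\epsilon g/4$ private loud columns.
2. At most $2\epsilon q$ active columns are uncovered, and at least $\epsilon q/4$ loud columns are uncovered.
3. Each row and column receives at most $2pd$ samples. In total, the active columns receive at most $(1+\epsilon)gd$ samples and the faint columns at least $(\frac12-\epsilon)gd$.

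Apply Lemma C.2 with $m_0=\epsilon g/4$ and $\kappa=8/\epsilon$. For $T$ large, Markov's inequality shows that with probability at least $0.9$, at most $\epsilon/p$ heavy rows are not isolated.

For an isolated row $l$, let $G_l=\{j:\beta_j=\alpha_l\}$. Every covered column has the level of one of its neighbours. Hence the $G_l$ are disjoint, $|G_l|\le2g$, and $G_l$ contains the private columns of $l$. Together they miss at most $2\epsilon q+(\epsilon/p)\cdot2g=4\epsilon q$ active columns.

Call a sample *lonely* if it is the only sample in a set $\{i\}\times G_l$, with $i$ null and $l$ isolated. In the Poisson model, given $\omega$ and the samples in heavy rows, the number of lonely samples is a sum of independent indicators. Its mean is at least

$$(1-2\epsilon)d\sum_lp|G_l|e^{-p|G_l|}\ge(1-9\epsilon)gd.$$

So, outside a further event of probability $o(1)$, there are at least $(1-10\epsilon)gd$ lonely samples. Then at most $11\epsilon gd$ samples in active columns are not lonely, and the set $\mathcal F$ of lonely samples in faint columns has $|\mathcal F|\ge gd/3$.

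Any restriction of $\bar\zeta$ to non-lonely entries has rank at most $q$. Its nuclear norm is therefore at most

$$\rho:=\sigma\sqrt{11\epsilon qgd}.$$

Let $S_{ij}=\bar\zeta_{ij}/\sigma$ on $\mathcal F$ and zero elsewhere. Let $\psi(x)$ be $2x/\sigma$ clipped to $[-1,1]$. Given $\omega$ and the positions, (A.1) bounds the expectation of the following supremum by $C(\rho/\sigma)\sqrt{pd}=C'\sqrt\epsilon\,gd$. For small $\epsilon$, with probability at least $0.9$,

$$\sup_{\|W\|_*\le4\rho}\sum_{\mathcal F}S_{ij}\psi(W_{ij})\le\frac{gd}6.\tag{D.1}$$

The rest of the proof is deterministic on these events. Fix any $\lambda$ and any solution.

**Step 3: large $\lambda$.** Suppose $\lambda\ge3d^2$. Outside the heavy rows, $|R+\bar\zeta|\le3$. So (B.2) gives $\sum_{i>k}\|P_i\|^2\le9N/(4\lambda)\le1$. An uncovered column has $Q_j=\sum_{i>k}\widehat{\mathcal Y}_{ij}P_i$, and thus $\|Q_j\|\le1$.

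On witness rows and uncovered loud columns we conclude that $|\widehat R_{ij}|\le1$, whereas $R_{ij}=2$. There are at least $\epsilon^2dq/4\ge\epsilon^3d/(4p^2)$ such entries. Since $d/p^2=d^5/N^2$, this case is complete. From now on, $\lambda\le3d^2$.

**Step 4: comparing certificates.** Let $\Pi$ be the orthogonal projection onto the vectors that are supported on $\bigcup_lG_l$ and orthogonal to every restriction $v\mathbf 1_{G_l}$. Let $\mathcal Y$ be $\mathcal Y^0$ plus the restriction of $\widehat{\mathcal Y}$ to witness rows and uncovered columns.

These two pieces use disjoint rows and columns, so $\|\mathcal Y\|\le1$ and $\|\mathcal Y\|_{\rm Fr}^2\le q$. On the columns of $G_l$, only row $l$ of $\mathcal Y$ is nonzero, and there $\mathcal Y_{lj}=v_j/\sqrt{m_l}$. Hence $\mathcal Y\Pi=0$, and

$$\langle\mathcal Y,\widehat R\rangle\le\tfrac12\|P\|_{\rm Fr}^2+\tfrac12\|(I-\Pi)Q\|_{\rm Fr}^2=\langle\widehat{\mathcal Y},\widehat R\rangle-\tfrac12\|\Pi Q\|_{\rm Fr}^2.$$

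Put $\Gamma=\|Z^0\|_*-\langle\widehat{\mathcal Y},Z^0\rangle\ge0$. Substitute (B.1) into the last display, and use

$$\langle\widehat{\mathcal Y}-\mathcal Y,R^H\rangle=-\Gamma,\qquad\langle\widehat{\mathcal Y}-\mathcal Y,R^u\rangle=\langle\mathcal Y,R^c\rangle=0,\qquad(\mathcal Y_{ij}-\widehat{\mathcal Y}_{ij})\widehat{\mathcal Y}_{ij}\le\mathcal Y_{ij}^2/4.$$

We obtain

$$\Gamma+\tfrac12\|\Pi Q\|_{\rm Fr}^2\le\langle\widehat{\mathcal Y},R^c\rangle+\langle\widehat{\mathcal Y}-\mathcal Y,\bar\zeta\rangle+\frac{\lambda q}4.\tag{D.2}$$

Both certificates have entries in $[-1,1]$, so in particular $\Gamma\le4d^2+\frac34d^3\le d^3$.

**Step 5: lonely samples are fitted almost exactly.** For isolated $l$, and with $\alpha_-$ the lowest level, define

$$\phi_l(x)=ke^{-x/2}\big(\mathbf 1_{(\alpha_l-1/k,\,\alpha_l]}-\mathbf 1_{(\alpha_l,\,\alpha_l+1/k]}\big)(x),\qquad\phi_0(x)=e^{-x/2}\mathbf 1_{(\alpha_--1,\,\alpha_-]}(x).$$

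For such a $\phi$, let $z_j=\langle\phi,Q^0_j\rangle$ on covered columns and $z_j=0$ elsewhere. Then $z=v\mathbf 1_{G_l}$ for $\phi_l$, and $z$ is the restriction of $v$ to the covered columns for $\phi_0$. Every heavy row has $e^{-\alpha_l}=\sqrt{m_l}/u_l\le\sqrt d/L$, so

$$\|\phi\|^2\le6k\sqrt d/L\le d^2/(2L).$$

Let $i>k$ and $t\in\mathbb R$. Giving row $i$ the factor $t\phi$ in (C.2) shows that $\|Z^0+te_iz^\top\|_*\le\|Z^0\|_*+t^2\|\phi\|^2/2$. Pair this matrix with $\widehat{\mathcal Y}$ and optimize over $t$:

$$|(\widehat{\mathcal Y}z)_i|\le\sqrt{2\Gamma}\,\|\phi\|\le\sigma^2d^{-15/2}.$$

At a lonely entry $(i,j)$ with $j\in G_l$, the left side equals $v_j|\widehat{\mathcal Y}_{ij}|$, and $v_j\ge\eta$. Thus

$$|\widehat{\mathcal Y}_{ij}|\le\sigma d^{-5},\qquad|\widehat R_{ij}-\bar\zeta_{ij}|=\lambda|\widehat{\mathcal Y}_{ij}|\le\sigma/4.\tag{D.3}$$

With $\delta=\sigma^2d^{-3}$, it follows that $\sum_{\text{lonely}}|\widehat{\mathcal Y}_{ij}\bar\zeta_{ij}|\le\delta$. Using $\phi_0$ on the witness rows also gives $|\langle\widehat{\mathcal Y},R^c\rangle|\le\delta$.

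**Step 6: the null rows are nearly proportional to $v$ on each $G_l$.** By (D.2),

$$\|\Pi Q\|_{\rm Fr}^2\le4\rho+4\delta+\lambda q/2\le5\rho+\lambda q/2.$$

Next, sum (B.2) over the null rows, treating the lonely entries separately:

$$\sum_{i\text{ null}}\|P_i\|^2\le\delta+\min\Big\{\rho,\frac{\rho^2}{4\lambda q}\Big\}\le2\min\Big\{\rho,\frac{\rho^2}{4\lambda q}\Big\}.$$

Let $W$ equal $\widehat R\Pi=P(\Pi Q)^\top$ on the null rows, and zero elsewhere. Multiplying the two bounds eliminates $\lambda$:

$$\|W\|_*^2\le10\rho^2+\rho^2/4\le(4\rho)^2.$$

By the definition of $\Pi$, there are numbers $c_{il}$ such that $\widehat R_{ij}=c_{il}v_j+W_{ij}$ for all null $i$ and $j\in G_l$.

**Step 7: counting errors.** Let $\mathcal B\subseteq\mathcal F$ consist of the samples whose coefficient satisfies $|c_{il}|\eta\ge\sigma/4$. On $\mathcal F\setminus\mathcal B$, (D.3) gives $S_{ij}W_{ij}\ge\sigma/2$, so $S_{ij}\psi(W_{ij})=1$. By (D.1), $|\mathcal F|-2|\mathcal B|\le gd/6$. Hence $|\mathcal B|\ge gd/12$.

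The elements of $\mathcal B$ lie in distinct sets $\{i\}\times G_l$. Each of these sets contains at least $\epsilon g/4$ loud entries, at which $R_{ij}=0$ and

$$|\widehat R_{ij}|\ge\frac\sigma{4\eta}-4\rho\ge2d^2-d^2\ge1.$$

This gives at least $\epsilon g^2d/48\ge\epsilon^3d^5/(48N^2)$ entries with error at least $1$. ∎

### D.3 Proof of Theorem 4

With probability $1-C/d$, Lemmas A.1 and C.1(b) apply and $h:=\max h_{ij}\le C\log d$. For large $C_1$ we then have $\lambda\ge4w\sqrt h$. Put $E=\widehat R-R$ and $\hat r=\operatorname{rank}\widehat R$. By (B.1), every matrix $Z$ satisfies

$$\lambda\langle\widehat{\mathcal Y},Z\rangle=\sum_t(\zeta_t-E_{\xi_t})Z_{\xi_t}.\tag{D.4}$$

Monotonicity of subgradients gives $0\le\langle\widehat{\mathcal Y}-\mathcal Y^0,\widehat R-Z^0\rangle=\langle\widehat{\mathcal Y}-\mathcal Y^0,E\rangle$. Take $Z=E$ in (D.4), and use (A.2) and Lemma C.1(b):

$$\|E\|_\Omega\le w(\sqrt{\hat r}+1)+\lambda\sqrt{2s}.\tag{D.5}$$

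Now take $Z=UV^\top$, formed from the singular vectors of $\widehat R$. It has $\langle\widehat{\mathcal Y},Z\rangle=\hat r$ and $\|Z\|_\Omega\le\sqrt{h\hat r}$. Therefore

$$\lambda\hat r\le(w\sqrt{\hat r}+\|E\|_\Omega)\sqrt{h\hat r},\qquad\text{so}\qquad\sqrt{\hat r}\le\frac{4\sqrt h}{3\lambda}\|E\|_\Omega.$$

In particular $w\sqrt{\hat r}\le\|E\|_\Omega/3$. Then (D.5) yields $\|E\|_\Omega\le3\lambda\sqrt s$, and so $\hat r\le16hs$. Apply (A.3) with $r=\hat r+1$, and use $s\le4d^2\log d/N$. ∎

## E Proof of Theorem 2

We take $R_{tj}=L_t\langle x_t,y_j\rangle$, with $x_t,y_j\in\mathbb R^r$ and scales $L_t>0$. Let $\Omega_t$ be the set of columns observed in row $t$, and let $\pi^j\in\{0,1\}^a$ be the observation pattern of column $j$. In the Poisson model all these bits are i.i.d. Each takes either value with probability at most some $\vartheta<1$ that depends only on $K$.

**Step 1: successive regressions.** Given a set $J$ of columns, define $e_t,w_t\in\mathbb R^b$ recursively, and write $w_{<t}(j)=(w_1(j),\dots,w_{t-1}(j))$. Call row $t$ *regular* if the vectors $w_{<t}(j)$, for $j\in J\cap\Omega_t$, span $\mathbb R^{t-1}$. In that case, let $\Theta_t$ be the unique minimizer of $\sum_{j\in J\cap\Omega_t}\|y_j-\Theta w_{<t}(j)\|^2$. For all columns, including those outside $J$, put

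$$e_t(j)=\langle x_t,y_j-\Theta_tw_{<t}(j)\rangle,\qquad w_t(j)=\pi^j_t\,e_t(j).$$

Write $\theta_{tl}$ for the columns of $\Theta_t$. Then $e_t(j)=\langle g_t(\pi^j),y_j\rangle$, where

$$g_t(\pi)=H_t(\pi)^\top x_t,\qquad H_t(\pi)=I_r-\sum_{l<t}\pi_l\theta_{tl}g_l(\pi)^\top.$$

Note that $g_t(\pi)$ depends only on $\pi_1,\dots,\pi_{t-1}$. Call $\pi$ *$t$-good* if $g_1(\pi),\dots,g_t(\pi)$ are all nonzero.

Whatever the regression matrices are, an independent random pattern satisfies

$$\mathbb P\big(\pi\text{ is }(t-1)\text{-good and }H_t(\pi)=0\big)\le\vartheta^r.\tag{E.1}$$

Indeed, the event is empty unless $\Theta_t$ has rank $r$. In that case, row reduction gives $r$ vectors $\nu$ for which the last nonzero coordinates of $\nu^\top\Theta_t$ have distinct indices $l$. The equation $\nu^\top H_t(\pi)=0$ expresses $\pi_lg_l(\pi)$ in terms of earlier bits. Since $g_l(\pi)\ne0$, it allows at most one value of $\pi_l$. Exposing the bits in order proves (E.1).

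**Step 2: parameters that depend on $\Omega$.** Let $J_t$ be the first $t\ell$ columns, where $r$ and $\ell$ are large multiples of $\log b$, depending on $K$. We may assume $a\ell<b$, since otherwise the theorem is vacuous. We construct $x_1,\dots,x_t$ and $(y_j)_{j\in J_t}$, using only the patterns in $J_t$, so that the regressions on $J_t$ have these properties:

- Rows $1,\dots,t$ are regular, and for every $i>t$ the vectors $w_{<t+1}(j)$, $j\in J_t\cap\Omega_i$, span $\mathbb R^t$.
- An independent pattern is $t$-good with probability at least $1-t\vartheta^r\ge1/2$.

Both are vacuous for $t=0$. Suppose they hold for $t-1$. Then row $t$ is regular on $J_{t-1}$, so $H_t$ is defined, and it does not involve $x_t$. Choose $x_t$ outside finitely many hyperplanes, so that $g_t(\pi)\ne0$ whenever $H_t(\pi)\ne0$. By (E.1), an independent pattern is $t$-good with probability at least $1-t\vartheta^r$.

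Choose $\bar y$ orthogonal to none of the nonzero vectors $g_l(\pi)$, $l\le t$. Provisionally give the next $\ell$ columns $y_j=\bar y$, without including them in the regressions.

Fix $i>t$. The vectors $w_{<t+1}(j)$, $j\in J_{t-1}\cap\Omega_i$, span either $\mathbb R^t$ or a hyperplane whose normal has a nonzero last coordinate. In the second case, a new $t$-good column lies in that hyperplane for at most one value of $\pi_t$. So each new column, independently, both leaves the hyperplane and is observed by row $i$ with probability at least $c_K=(1-\vartheta)^2/2$. All rows $i>t$ reach full rank, except with probability $a(1-c_K)^\ell$.

Now set $y_j=\varepsilon\bar y$ on the new columns and include them in the regressions. By regularity, $\Theta_1,\dots,\Theta_t$ converge to their previous values as $\varepsilon\to0$. For small $\varepsilon\ne0$, the finitely many rank and non-vanishing conditions therefore persist. This completes the induction.

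All columns outside $J_a$ are $a$-good, except with probability $ab\vartheta^r$. Include them in the same way. We obtain parameters for which, with $J=[b]$,

$$\text{all rows are regular, and }e_t(j)\ne0\text{ for all }t\text{ and all }j\notin J_a.\tag{E.2}$$

Call $\Omega$ *admissible* if such parameters exist. For suitable $r,\ell=O_K(\log b)$, Poissonization shows that $\Omega$ is admissible with probability at least

$$1-e\sqrt N\big(a^2(1-c_K)^\ell+ab\vartheta^r\big)\ge1-1/b.$$

**Step 3: removing the dependence on $\Omega$.** For fixed $\Omega$, the Gram determinants of the regressions and the numbers $e_t(j)$ are rational functions of $(x,y)$. If $\Omega$ is admissible, they are all defined and nonzero at some point, hence on a dense open set. There are finitely many $\Omega$. So one choice of $(x,y)$ satisfies (E.2) for every admissible $\Omega$, and we fix it.

**Step 4: choosing the scales.** Put

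$$z_t(j)=\langle x_t,y_j\rangle-(1-\pi_t^j)e_t(j),\qquad V_t=\operatorname{span}(w_1,\dots,w_t)=\operatorname{span}(z_1,\dots,z_t).$$

Consider the affine space of vectors that equal $\langle x_t,y_j\rangle$ for $j\in\Omega_t$. By regularity, $\operatorname{dist}(\cdot,V_{t-1})^2$ is strongly convex on this space, and its minimizer is $z_t$.

We claim that for every $t$ and $\varepsilon>0$ there are $L_1,\dots,L_t$ with the following property. For every admissible $\Omega$, any minimum nuclear norm completion of the first $t$ rows has its $l$th row within $\varepsilon L_l$ of $L_lz_l$, for all $l\le t$. For $t=1$, the completion is exactly $L_1z_1$.

For the induction we use that, if $A$ has full row rank and row space $V$, then

$$0\le\left\|\begin{pmatrix}A\\z^\top\end{pmatrix}\right\|_*-\|A\|_*-\operatorname{dist}(z,V)\le\frac{\|z\|^2}{2\sigma_{\min}(A)}.\tag{E.3}$$

For the lower bound, pair the matrix with the polar factor of $A$ stacked on the normalized component of $z$ orthogonal to $V$. For the upper bound, remove that component by the triangle inequality, and append one row to the balanced factorization of $A$.

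Choose $L_1,\dots,L_{t-1}$ for a small accuracy $\varepsilon'$, and let $L_t\to0$. The first $t-1$ rows $A$ of any solution approach the solution set for $t-1$ rows. So $\sigma_{\min}(A)$ stays bounded below, and the projection onto $V$ is within $O(\varepsilon')$ of the projection onto $V_{t-1}$, with a constant independent of the scales.

Write the last row as $L_tz$. Comparing it with $L_tz_t$ in (E.3) gives

$$\operatorname{dist}(z,V)\le\operatorname{dist}(z_t,V)+O(L_t).$$

By strong convexity, $\|z-z_t\|\le\varepsilon$ if first $\varepsilon'$ and then $L_t$ are small enough. There are finitely many $\Omega$, so one choice serves all admissible ones. This proves the claim.

Take $t=a$, and take $\varepsilon$ below half of every $|e_t(j)|$ in (E.2), over all admissible $\Omega$. Every minimum nuclear norm completion then errs by at least a fixed positive amount at each unobserved entry outside $J_a$.

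Finally, multiply $R$ by a large number $\Lambda$. A solution of (3), divided by $\Lambda$, solves the original problem with parameter $\lambda/\Lambda$. It therefore approaches the set of minimum nuclear norm completions, uniformly over $\lambda\le\lambda_0$. For $\Lambda$ large enough, all these errors are at least $1$. ∎
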